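# The Cost of Estimation Error in Dynamic Optimization with Hidden Markov Data: Sharp Rates for Almost Every Model

Claude

*Autonomous unpublished manuscript*

**Abstract** Sequential decisions are often made by fitting a hidden Markov model and optimizing against it. In the worst case, a parameter error of size $\delta$ costs order $\delta$ per period. We determine what it costs for typical parameters. We assume a correctly specified smooth model with positive transition probabilities, additive rewards, feasible sets that do not depend on the parameters, and value functions whose oscillation is bounded uniformly in the horizon. For small $\delta$, the regret over $T$ periods is then at most $Z\,(1+T\delta^2\log^2(1/\delta))$. Here $Z$ is an explicit function of the parameter whose average is bounded independently of $\delta$, of $T$ and of the dimension of the decisions. No convexity, margin or closed-loop stability condition is needed. When every decision remains available at a cost, re-estimation at doubling times gives regret at most $(\log n)^{3+o(1)}$ over $n$ periods, for almost every Gaussian hidden Markov model with a known number of states. Both logarithmic exponents are sharp, already for independent data. It follows that, for most nominal models, no policy improves on the nominal one by more than order $\Delta^2\log^2(1/\Delta)$ per period in the long run, anywhere in a ball of radius $\Delta$. Stagewise total-variation robustification, in contrast, can lose order $\Delta$.

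**Keywords** Stochastic programming · Hidden Markov models · Out-of-sample performance · Distributionally robust dynamic optimization · Smoothed analysis

## 1 Introduction

A dynamic stochastic optimization model needs a law for its random data, and in practice that law is estimated. The policy that is optimal for the estimated law, which we call the *nominal* policy, is then used under a different one. The resulting loss determines how much data a model needs and how much protection against estimation error is worth buying.

Silva, Valladão and Homem-de-Mello [18] face this question for data described by a hidden Markov model (HMM). Concerned that the fitted transition matrix leads to overfitting, they surround each of its rows by a total-variation ball of radius $\Delta$. They solve the robust problem along a rolling horizon, check an in-model optimality gap in every period, and choose $\Delta$ by backtesting. Their evidence is empirical, and it leaves three questions open. How much does estimation error cost over a long horizon? Do in-model gaps say anything about true performance? And how much of the loss can an ambiguity set recover?

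The general answer available so far is of first order. An error $\delta$ costs $O(\delta)$ per period [8], which corresponds to the rate $n^{-1/2}$ with $n$ observations. Sharp worst-case results for finite Markov decision processes are given in [23], sample complexity bounds for Markovian multistage programs in [12], and polynomial regret bounds for hidden regimes with bandit feedback in [22]. The first-order rate cannot be improved uniformly, even for a choice between two nearly tied actions.

Faster rates are known under additional structure. Examples are linear-quadratic models [10, 16], sharp optima [17], margin or growth conditions [6, 20], and stability and curvature conditions [5]. For smooth static problems, Lam [9] shows that robustification cannot improve on empirical optimization, in an asymptotic stochastic-dominance sense. Such conditions are hard to verify, and need not hold, in problems with transaction costs, where a policy may remember an observation for an arbitrarily long time.

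We impose none of these conditions and ask what happens for *most* parameters, in the spirit of smoothed analysis [19]. For a fixed horizon there is a classical route. The optimal value is a supremum of smooth functions of the parameter, so it is twice differentiable almost everywhere [1], and the loss is generically quadratic (compare [4]). The constants in that argument grow with the horizon, however, and it gives no fast rate in the long run. We show that the quadratic law is in fact false in the long run, and that the correct order is $\delta^2\log^2(1/\delta)$.

The proof rests on a feedback between two quantities. The curvature, in the parameter, of the reward of a near-optimal policy over $2\ell$ periods is controlled by how much the *slopes* of near-optimal policies over $\ell$ periods differ. These slopes cannot differ much, because all such policies nearly touch one envelope whose second differences average to zero. Iterating over dyadic horizons produces the squared logarithm.

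Our contributions are as follows. The upper bounds assume a smooth, correctly specified model with positive transition probabilities, additive rewards, parameter-free feasible sets, and value functions of uniformly bounded oscillation.

(i) We bound the true regret of *every* policy by $1+T\delta^2\log^2(1/\delta)$ plus its in-model residuals along the realized path, up to a factor of bounded average (Theorem 8).

(ii) When the feasible set does not depend on the previous decision, we obtain regret at most $(\log n)^{3+o(1)}$ for almost every Gaussian HMM. The rule needs to know only the number of states (Theorem 10).

(iii) We show that, for most nominal models, robustification can gain only at second order up to logarithms, while the stagewise ambiguity set of [18] can lose at first order (Corollary 11 and Proposition 12).

(iv) We construct one problem in which every learning rule has regret at least $(\log n)^{3-o(1)}$ for almost every parameter. The averaged form of this bound also holds for multistage linear programs whose size depends on $n$ (Theorem 14).

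## 2 A framework for the cost of estimation

In period $t$ the decision maker observes $\xi_t$, chooses $x_t$ in a nonempty set $\mathcal X(x_{t-1},\xi_t)\subseteq\mathcal X$, and earns $r_t=r(x_{t-1},x_t,\xi_t)$. All spaces and maps are Borel. A *policy* chooses $x_t$ as a function of $\xi_1,\dots,\xi_t$. Rewards and feasible sets are known, and only the law of the observations depends on the unknown parameter $\theta$.

Let $\Theta\subset\mathbb R^p$ be a closed cube of side $\sigma$, and let $\Theta^+$ be the concentric cube of side $\sigma(1+1/p)$. We write $\operatorname{avg}_\Theta$ for the Lebesgue average over $\Theta$ and $|\cdot|$ for the Euclidean norm.

### 2.1 Predictive model: a smooth family of hidden Markov models

A hidden state $K_t$ in a finite set $\mathcal K$ emits $\xi_t$ with density $f_\theta(\cdot\mid K_t,x_{t-1})$ with respect to a fixed measure. It then moves to $K_{t+1}$ according to a transition matrix $P_\theta$. Put
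$$q_\theta(\xi,l\mid k,x)=f_\theta(\xi\mid k,x)\,P_\theta(k,l).$$
We call the model *exogenous* if $f_\theta$ does not depend on $x$, as in [18]. The general case costs nothing more. With a single hidden state it includes Markov decision processes on general spaces, where $\xi$ is the next state and $x$ is a state-action pair.

**Assumption 1.** *There are $\varepsilon\in(0,1/2]$, $\beta,R>0$ and a function $w\ge1$ such that $|r(x,x',\xi)|\le Rw(\xi)$ and the following holds on $\Theta^+$. All entries of $P_\theta$ are at least $\varepsilon$. The density $q_\theta$ is twice continuously differentiable in $\theta$, and the set where it is positive does not depend on $\theta$. For all $k$, $x$ and unit vectors $u$,*
$$\int w\,q_\theta\le2,\qquad \int w\,\frac{(\partial_uq_\theta)^2}{q_\theta}\le\beta^2,\qquad\int w\,|\partial_u^2q_\theta|\le\beta^2. \tag{1}$$

The integrals are over $(\xi,l)$. For Gaussian emissions and rewards of at most exponential growth, the assumption holds whenever all transition probabilities are positive and all covariances are positive definite on $\Theta^+$. The parameter may include the means and covariances as well as the transition matrix. Histories of zero density are ignored throughout.

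### 2.2 Prescriptive model: dynamic optimization with hidden states

Let $b$ be the law of the current hidden state given the earlier observations. Put $f_\theta(\xi\mid b,x)=\sum_kb_kf_\theta(\xi\mid k,x)$, and define the filter by
$$\Psi_\theta(b,x,\xi)_l=\frac{\sum_kb_k\,q_\theta(\xi,l\mid k,x)}{f_\theta(\xi\mid b,x)}.$$
All entries of $\Psi_\theta$ are at least $\varepsilon$. The optimal expected rewards satisfy $V_0^\theta=0$ and
$$V_n^\theta(x,b)=\int\max_{x'\in\mathcal X(x,\xi)}\Big\{r(x,x',\xi)+V_{n-1}^\theta\big(x',\Psi_\theta(b,x,\xi)\big)\Big\}f_\theta(\xi\mid b,x)\,d\xi. \tag{2}$$
A *$\theta$-optimal policy* follows the maximizers in (2). Algorithms for convex problems of this kind are studied in [3].

**Assumption 2.** *The maxima in (2) are attained by Borel selections. There is $\Omega\ge2R$ such that $\sup_{x,b}V_n^\theta-\inf_{x,b}V_n^\theta\le\Omega$ for all $n$ and all $\theta\in\Theta^+$.*

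This says that a bad starting point has a bounded cost. It does not say that the decisions of any policy forget their past. For exogenous models it is enough to check the dependence on $x$, as the next proposition shows. Related bounds appear in [13, 22], and a proof is given in Appendix A.

**Proposition 3.** *Suppose that the model is exogenous, Assumption 1 holds, the maxima in (2) are attained by Borel selections, and $|V_n^\theta(x,b)-V_n^\theta(x',b)|\le D$ for all arguments. Then Assumption 2 holds with $\Omega=O\big(D/\varepsilon+R\varepsilon^{-2}\log(1/\varepsilon)\big)$. If $\mathcal X(x,\xi)$ does not depend on $x$, one may take $D=4R$.*

Long-only asset allocation with a proportional transaction cost rate below one is an example. Here $\xi_t$ is the vector of log-returns, $x_t$ is the vector of weights after rebalancing, and $r_t$ is the net return or net log-return. A CV@R term can be included in the reward by adding the auxiliary variable of [15], restricted to a compact interval, to the decision.

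By monotonicity of (2), the sequence $\sup V_n^\theta$ is subadditive and $\inf V_n^\theta$ is superadditive. Fekete's lemma and Assumption 2 therefore give a long-run optimal reward $g(\theta)$ with
$$|V_n^\theta(x,b)-n\,g(\theta)|\le\Omega,\qquad |g(\theta)|\le2R\le\Omega. \tag{3}$$
By (1), each $V_n^\theta(x,b)$ is Lipschitz in $\theta$, so $g$ is continuous.

### 2.3 Regret and in-model residuals

If $\theta$ is the true parameter and $b$ is the true law of $K_1$, the regret of a policy $\pi$ is
$$\operatorname{Reg}_T(\pi;\theta)=V_T^\theta(x_0,b)-\mathbb E_\theta\sum_{t=1}^Tr_t .$$
The benchmark knows $\theta$ but does not see the hidden states.

The user has an estimate $\hat\theta$ and runs the filter $b_{t+1}=\Psi_{\hat\theta}(b_t,x_{t-1},\xi_t)$ from any $b_1$ with entries at least $\varepsilon$. Let $\hat{\mathbb E}_{t-1}$ denote integration of $\xi_t$ against $f_{\hat\theta}(\cdot\mid b_t,x_{t-1})$. A *potential* is a sequence $h_t=h_t(\xi_1,\dots,\xi_t)$ with $|h_t|\le\Omega$. It defines the *residuals*
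$$e_t=\Big[g(\hat\theta)+h_{t-1}-\hat{\mathbb E}_{t-1}(r_t+h_t)\Big]_+\in[0,4\Omega]. \tag{4}$$
They involve only the fitted model and the observed path.

Two choices of potential are of particular interest.

- Take $h_t=V^{\hat\theta}_{T-t}(x_t,b_{t+1})-(T-t)g(\hat\theta)$. Then $e_t$ is the expected optimality gap of the decision $x_t$ in the fitted problem (2). It vanishes for the nominal policy.
- For a rolling horizon of length $\tau$, take $h_t=V^{\hat\theta}_{\tau-1}(x_t,b_{t+1})-(\tau-1)g(\hat\theta)$. Then $e_t$ is at most the expected gap of the first-stage decision plus the end effect $[g(\hat\theta)+V^{\hat\theta}_{\tau-1}-V^{\hat\theta}_\tau]_+$, evaluated at $(x_{t-1},b_t)$.

## 3 Sensitivity of near-optimal policies

Assumptions 1 and 2 hold throughout this section. We first remove the boundary of $\Theta$. We then define a class of uniformly near-optimal policies and control their slopes and curvatures at all scales. Finally, we cut an arbitrary policy into segments that can be completed to members of this class.

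### 3.1 A periodic reformulation

Translate $\Theta$ to $[0,\sigma]^p$. Define $\chi:\mathbb R\to\mathbb R$ by $\chi(t)=t$ on $[0,\sigma]$ and
$$\chi(\sigma+t)=\sigma+\frac{\sigma}{\pi p}\sin\frac{\pi pt}{\sigma}\quad(0\le t\le\sigma/p),\qquad\chi(t+\sigma+\sigma/p)=\sigma-\chi(t)\quad(t\in\mathbb R).$$
This function is periodic and $C^2$, with $|\chi'|\le1$ and $|\chi''|\le\pi p/\sigma$. Applied to each coordinate, it maps $\mathbb R^p$ into $\Theta^+$.

We reparametrize the model by this map. By (1) and the Cauchy–Schwarz inequality, $\int w|\partial_uq_\theta|\le\sqrt2\beta$. The chain rule then shows that the new model satisfies both assumptions on all of $\mathbb R^p$, with $\beta$ replaced by
$$B=\big(\beta^2+5p\beta/\sigma\big)^{1/2}.$$

Write $\langle F\rangle$ for the mean of a periodic function over a period cell. The cell contains $2^p$ disjoint cubes that are mapped isometrically onto $\Theta$. They fill a fraction $(1+1/p)^{-p}\ge1/\mathrm e$ of it. Hence, for periodic $F\ge0$,
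$$\text{the average of }F\text{ over at least one of these copies of }\Theta\text{ is at most }\mathrm e\,\langle F\rangle. \tag{5}$$
We work with the periodic model for the rest of the section.

### 3.2 Good strategies

A *strategy* $s$ of length $m$ consists of an initial hidden state, an initial decision and a policy for $m$ periods. Let $J_s(\theta)$ be its expected total reward. The strategy stays fixed when $\theta$ varies. By (3),
$$J_s(\theta)\le m\,g(\theta)+\Omega\qquad\text{for all }\theta. \tag{6}$$
Let $p_\theta$ be the density of the complete history $\omega=(\xi_1,K_2,\dots,\xi_m,K_{m+1})$ under $s$.

**Proposition 4.** *For every strategy of length $m$ and all $\theta,u\in\mathbb R^p$,*
$$\int|p_{\theta+u}-p_\theta|\le B\sqrt m\,|u|,\qquad\int|p_{\theta+u}-p_\theta-u\cdot\nabla p_\theta|\le\tfrac32B^2m|u|^2. \tag{7}$$

*Proof.* The density is a product of $m$ one-step densities $q_t$. For a unit vector $u$, put $U_t=\partial_uq_t/q_t$. Each $q_t$ integrates to one, so Taylor's formula and (1) give $\int\partial_uq_t=0$. Thus the $U_t$ are martingale differences with second moments at most $B^2$. Moreover,
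$$\frac{\partial_up_\theta}{p_\theta}=\sum_tU_t,\qquad\frac{\partial_u^2p_\theta}{p_\theta}=\sum_t\frac{\partial_u^2q_t}{q_t}+\Big(\sum_tU_t\Big)^2-\sum_tU_t^2 .$$
Hence $\int|\partial_up_\theta|\le B\sqrt m$ and $\int|\partial_u^2p_\theta|\le3B^2m$. Integration along a segment gives (7). □

After a complete history of length $m'<m$, the remainder of $s$ is again a strategy, which we call a *continuation*. A *piece* of $s$ is an initial part of $s$ or of one of its continuations. Put
$$H=10\,\Omega/\varepsilon .$$
We call $s$ *$\theta$-good* if every piece $s'$, of any length $m'$, satisfies $J_{s'}(\theta)\ge m'g(\theta)-H$. Pieces of a $\theta$-good strategy are $\theta$-good.

**Proposition 5.** *Fix $\hat\theta$, a policy $\pi$, a potential, an observed history up to time $t_0$, and $\ell\ge1$. Let $\zeta\le\min\{\ell,T-t_0\}$ be a stopping time of the subsequent observations such that $e_{t_0+1}+\dots+e_{t_0+\zeta}\le5\Omega$ always. Follow $\pi$ for $\zeta$ periods, and then follow the $\hat\theta$-optimal policy for the remaining $\ell-\zeta$ periods, using the same filter. With any initial hidden state, this is a $\hat\theta$-good strategy. In particular, taking $\zeta=0$, good strategies of every length exist for every parameter.*

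*Proof.* Fix an observed history after $t_0$ and consider the next $m$ periods within the block. Let $b$ be the current value of the filter. Let $J_k$ be the expected reward of these $m$ periods under $\hat\theta$ when the current hidden state is $k$.

Draw that state from $b$. While $\pi$ is followed, (4) shows that $\sum_{i\le t}(r_i-g(\hat\theta)+e_i)+h_t$ is a submartingale. By optional stopping, these periods contribute at least $-2\Omega-5\Omega$ to the expected sum of $r_t-g(\hat\theta)$. The same argument applies to the later periods, with a value-function potential and zero residuals, and they contribute at least $-2\Omega$. Therefore
$$\sum_kb_k\big(mg(\hat\theta)+\Omega-J_k\big)\le10\,\Omega.$$
Each bracket is nonnegative by (6), and $b_k\ge\varepsilon$. Hence $J_k\ge mg(\hat\theta)-H$ for every $k$. □

### 3.3 Slopes and curvatures at all scales

Let $G$ be a standard Gaussian vector in $\mathbb R^p$. For a bounded continuous function $\varphi$, define
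$$\mathcal D_\rho\varphi(\theta)=\mathbb E\,\varphi(\theta+6\rho G)-\varphi(\theta).$$
If $\varphi$ is periodic, then $\langle\mathcal D_\rho\varphi\rangle=0$. The next proposition compares the slopes of two functions that nearly touch $\varphi$ from below at nearby points.

**Proposition 6.** *Let $|\theta_1-\theta_0|\le\rho$ and $N,\eta\ge0$. For $i=0,1$, suppose that $J_i\le\varphi$ everywhere, that $J_i(\theta_i)\ge\varphi(\theta_i)-\eta$, and that*
$$J_i(z)\ge A_i(z)-N|z-\theta_i|^2\quad\text{for all }z,\qquad\text{where }A_i(z)=J_i(\theta_i)+\gamma_i\cdot(z-\theta_i).$$
*Then*
$$\rho\,|\gamma_1-\gamma_0|\le\mathcal D_\rho\varphi(\theta_0)+2\eta+50pN\rho^2 .$$

*Proof.* Put $A=A_1-A_0$, $\gamma=\gamma_1-\gamma_0$ and $z=\theta_0+6\rho G$. We have
$$A_1(\theta_1)\ge\varphi(\theta_1)-\eta\ge J_0(\theta_1)-\eta\ge A_0(\theta_1)-N\rho^2-\eta.$$
Thus $A(z)\ge6\rho\,\gamma\cdot G-\rho|\gamma|-N\rho^2-\eta$. Since $\mathbb E(\gamma\cdot G)_+=|\gamma|/\sqrt{2\pi}$ and $6/\sqrt{2\pi}>2$, it follows that
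$$\mathbb E\,A(z)_+\ge\rho|\gamma|-N\rho^2-\eta. \tag{8}$$

On the other hand, both $A_0(z)$ and $A_1(z)$ are at most $\varphi(z)+N\rho^2(6|G|+1)^2$. Also $A_+=\max\{A_0,A_1\}-A_0$, and $\mathbb EA_0(z)=J_0(\theta_0)\ge\varphi(\theta_0)-\eta$. Since $\mathbb E(6|G|+1)^2\le49p$, we obtain
$$\mathbb E\,A(z)_+\le\mathcal D_\rho\varphi(\theta_0)+\eta+49pN\rho^2. \tag{9}$$
Combining (8) and (9) proves the claim. □

For $j\ge0$, put
$$\ell_j=2^j,\qquad\rho_j=\frac1{25pB(j+1)\sqrt{\ell_j}}.$$
Define continuous periodic functions $M_j$ and $W_j$ by $M_0=HB^2$ and
$$W_j=\frac{\ell_j\,\mathcal D_{\rho_j}g+4H+50p\,\ell_j\rho_j^2M_j}{\rho_j},\qquad M_{j+1}=M_j+HB^2+\frac{B\,W_j}{2\sqrt{\ell_j}}. \tag{10}$$
The function $M_j$ will bound the curvature per period, and $W_j$ the spread of the slopes.

**Proposition 7.** *For every $j\ge0$ and $\theta_0\in\mathbb R^p$, the numbers $M_j(\theta_0)$ and $W_j(\theta_0)$ are nonnegative. There is a vector $\gamma_j$, depending on $\theta_0$, such that the following holds whenever $|\theta-\theta_0|\le\rho_j$ and $s$ is $\theta$-good.*

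(a) *If $s$ has length at most $\ell_j$, then for all $u\in\mathbb R^p$,*
$$|J_s(\theta+u)-J_s(\theta)-\nabla J_s(\theta)\cdot u|\le\ell_jM_j(\theta_0)|u|^2 .$$

(b) *If $s$ has length $\ell_j$, then $|\nabla J_s(\theta)-\gamma_j|\le W_j(\theta_0)$.*

*Moreover,*
$$\langle M_j\rangle\le50pHB^2(j+1)^2,\qquad\ell_j\rho_j^2\langle M_j\rangle\le\frac{2H}{25p},\qquad\rho_j\langle W_j\rangle\le8H. \tag{11}$$

*Proof.* We use induction on $j$ and omit the argument $\theta_0$. For $j=0$, statement (a) follows from (1), because $R\le H$.

*Statement (a) at level $j$ implies (b) at level $j$.* Choose a $\theta_0$-good strategy $s_0$ of length $\ell_j$, and put $\gamma_j=\nabla J_{s_0}(\theta_0)$. Apply Proposition 6 to $J_{s_0}$ and $J_s$, with
$$\varphi=\ell_jg+H,\qquad\eta=2H,\qquad N=\ell_jM_j,\qquad\rho=\rho_j.$$
Its hypotheses follow from (6), goodness and (a). Its conclusion is (b). Taking $s=s_0$ gives $W_j\ge0$, and hence $M_{j+1}\ge M_j\ge0$.

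*Level $j$ implies (a) at level $j+1$.* Write $\ell=\ell_j$. Since $\rho_{j+1}\le\rho_j$, we only need to treat a strategy $s$ of length $m+\ell$ with $1\le m\le\ell$. Let $s'$ be its first $m$ periods, and let $s_\omega$ be its continuation after the complete history $\omega$ of those periods. Then
$$J_s(\theta+u)=J_{s'}(\theta+u)+\int J_{s_\omega}(\theta+u)\,p_{\theta+u}(\omega)\,d\omega. \tag{12}$$
Each $s_\omega$ is $\theta$-good and has length $\ell$. By (6) and the induction hypothesis,
$$J_{s_\omega}(\theta+u)=\ell g(\theta)+\gamma_j\cdot u+c_\omega+d_\omega\cdot u+E_\omega(u),$$
where $|c_\omega|\le H$, $|d_\omega|\le W_j$ and $|E_\omega(u)|\le\ell M_j|u|^2$. The first two terms do not depend on $\omega$, so integration leaves them unchanged. For the next two, (7) gives
$$\Big|\int c_\omega\,(p_{\theta+u}-p_\theta-u\cdot\nabla p_\theta)\Big|\le\tfrac32HB^2\ell|u|^2,\qquad\Big|\int(d_\omega\cdot u)(p_{\theta+u}-p_\theta)\Big|\le BW_j\sqrt\ell\,|u|^2 .$$
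Apply (a) to $s'$ as well. Then (12) differs from an affine function of $u$ by at most
$$\Big(2\ell M_j+\tfrac32HB^2\ell+BW_j\sqrt\ell\Big)|u|^2\le2\ell M_{j+1}|u|^2 .$$
That affine function is necessarily the tangent at $u=0$, which proves (a).

*The means.* Put $m_j=\langle M_j\rangle$. Since $\langle\mathcal D_{\rho_j}g\rangle=0$, taking means in (10) yields
$$m_{j+1}=\frac{j+2}{j+1}\,m_j+HB^2\big(1+50p(j+1)\big).$$
Hence $m_{j+1}/(j+2)\le m_j/(j+1)+50pHB^2$. This gives the first bound in (11). The other two follow by substitution. □

### 3.4 The regret of an arbitrary policy

For $\delta>0$, define
$$\bar\delta=25pB\delta,\qquad\lambda(\delta)=8\,\bar\delta^{\,2}\log_2^2\big(2+2/\bar\delta\big).$$

**Theorem 8.** *Suppose that Assumptions 1 and 2 hold. For every $\delta>0$ there is a continuous function $Z_\delta:\Theta\to[1,\infty)$ with*
$$\operatorname{avg}_\Theta Z_\delta\le1000/\varepsilon$$
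*and the following property. Let $\theta_0,\theta,\hat\theta\in\Theta$ satisfy $|\theta-\theta_0|\le\delta$ and $|\hat\theta-\theta_0|\le\delta$. Then, for all horizons, initial conditions, policies and potentials,*
$$\operatorname{Reg}_T(\pi;\theta)\le Z_\delta(\theta_0)\Big(\Omega+\Omega\,T\lambda(\delta)+\mathbb E_\theta\sum_{t=1}^Te_t\Big), \tag{13}$$
*where the residuals $e_t$ are computed in the model $\hat\theta$.*

*Proof.* If $\bar\delta>1$, take $Z_\delta=1$, since the regret never exceeds $2\Omega T$. Otherwise, let $j$ be the largest index with $\rho_j\ge\delta$, and write $\ell=\ell_j$ and $\rho=\rho_j$. Then $j+2\le2\log_2(2/\bar\delta)$, and $\rho_{j+1}<\delta$ gives
$$1/\ell\le2(j+2)^2\bar\delta^{\,2}\le\lambda(\delta). \tag{14}$$

*One block.* Let $s$ be $\hat\theta$-good and $s^*$ be $\theta$-good, both of length $\ell$. Expand $J_s$ at $\hat\theta$ and $J_{s^*}$ at $\theta$ by Proposition 7(a), and add the two inequalities. Since $|\theta-\hat\theta|\le2\rho$,
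$$J_s(\theta)+J_{s^*}(\hat\theta)\ge J_s(\hat\theta)+J_{s^*}(\theta)+\big(\nabla J_s(\hat\theta)-\nabla J_{s^*}(\theta)\big)\cdot(\theta-\hat\theta)-8\ell\rho^2M_j(\theta_0).$$
By Proposition 7(b), the two gradients differ by at most $2W_j(\theta_0)$. Goodness and (6) give $J_s(\hat\theta)\ge J_{s^*}(\hat\theta)-2H$ and $J_{s^*}(\theta)\ge\ell g(\theta)-H$. Therefore
$$J_s(\theta)\ge\ell g(\theta)-\Lambda(\theta_0),\qquad\Lambda:=3H+4\rho W_j+8\ell\rho^2M_j. \tag{15}$$
By (11), $\langle\Lambda\rangle\le36H$.

*Segments.* Cut the periods $1,\dots,T$ into consecutive segments. A segment ends as soon as it has length $\ell$, or its residuals sum to at least $\Omega$, or time $T$ is reached. The residuals in a segment sum to at most $5\Omega$, and the number $N$ of segments satisfies
$$N\le1+\frac T\ell+\frac1\Omega\sum_{t=1}^Te_t. \tag{16}$$

Condition on the complete history at the start of a segment, and let $\zeta$ be the length of that segment. Proposition 5 extends the segment to a $\hat\theta$-good strategy $s$ of length $\ell$. Under $\theta$, the added periods have conditional expected reward at most $(\ell-\zeta)g(\theta)+\Omega$, by (6). Comparing with (15), the conditional expected sum of $g(\theta)-r_t$ over the segment is at most $\Lambda(\theta_0)+\Omega$.

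Summing over the segments and using (3), we find
$$\operatorname{Reg}_T(\pi;\theta)\le\Omega+\big(\Lambda(\theta_0)+\Omega\big)\,\mathbb E_\theta N .$$
With (14) and (16), this gives (13) for $Z_\delta=2+\Lambda/\Omega$. Finally, $\langle Z_\delta\rangle\le361/\varepsilon$, and we identify $\Theta$ with the copy supplied by (5). □

The factor $Z_\delta$ is a condition number. By (10) and (15), it depends on the decision problem only through the function $g$ and the constants in the assumptions. With $\theta_0=\theta$, the theorem says that for most true models *every* estimate within distance $\delta$ is good. With $\theta_0=\hat\theta$, it says that for most fitted models the nominal policy is good for *every* true model within distance $\delta$.

The last term in (13) gives a meaning to the gap test of [18]. Provided the gaps refer to the hidden-state problem (2), the in-model gaps and end effects at the states actually visited control the true regret.

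## 4 Out-of-sample performance with re-estimation and with ambiguity sets

### 4.1 Re-estimation at doubling times

Fix the number of hidden states and the dimension $d$ of the observations. Let $\mathcal G$ be the set of exogenous Gaussian HMMs with positive transition probabilities and positive definite covariances. In the natural free coordinates, $\mathcal G$ is an open subset of a Euclidean space. Let $\operatorname{dist}$ denote Euclidean distance minimized over relabelings of the states.

We need an estimator with a polynomial tail bound. A standard minimum-distance construction suffices; see Appendix B.

**Proposition 9.** *There are estimators $\hat\theta_n(\xi_1,\dots,\xi_n)$, with values in a countable subset of $\mathcal G$, with the following property. Every $\theta^*\in\mathcal G$ with pairwise distinct emission laws has a neighborhood on which, for some constant $C$, all initial laws, all $n\ge2$ and all $\delta\in(0,1)$,*
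$$\mathbb P_\theta\big(\operatorname{dist}(\hat\theta_n,\theta)>\delta\big)\le\frac C{n^2\delta^4}. \tag{17}$$

Consider the following policy $\pi^\circ$. It acts arbitrarily in the first two periods. For each $i\ge1$, after period $2^i$, it computes $\hat\theta_{2^i}$. For the next $2^i$ periods it follows the optimal $2^i$-period policy of that model, starting the filter from the uniform law.

**Theorem 10.** *Suppose that $\mathcal X(x,\xi)$ does not depend on $x$, that $|r(x,x',\xi)|\le C_0\exp(C_0|\xi|)$, and that the maxima in (2) are attained by Borel selections for every $\theta\in\mathcal G$.*

(i) *Every $\theta^*\in\mathcal G$ with pairwise distinct emission laws is the center of a cube $\Theta'$ such that $\operatorname{avg}_{\Theta'}\operatorname{Reg}_n(\pi^\circ;\cdot)=O(\log^3n)$.*

(ii) *For Lebesgue-almost every $\theta\in\mathcal G$ and every $\eta>0$,*
$$\operatorname{Reg}_n(\pi^\circ;\theta)=O\big((\log n)^{3+\eta}\big).$$

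*The exceptional set may depend on the decision problem. The constant in (ii) may also depend on $\theta$ and $\eta$.*

*Proof.* Choose a cube $\Theta$ of side $\sigma<1$, centered at $\theta^*$, such that $\Theta^+\subset\mathcal G$ and (17) holds on $\Theta$. By Proposition 3, Theorem 8 applies. Let $\Theta'$ be the concentric cube of side $\sigma/2$, and let $\theta\in\Theta'$. An estimate with $\operatorname{dist}(\hat\theta,\theta)\le\sigma/4$ lies in $\Theta$ after relabeling, and relabeling does not affect the optimality of its policy.

Fix the epoch that starts after period $m=2^i$. Let $L_i(\theta)\ge0$ be the largest expected sum of $g(\theta)-r_t$ over an initial part of this epoch, the empty part included. Put $\delta_a=2^a/\sqrt m$ for $a=0,1,\dots$, and let $a$ be the smallest index with $\operatorname{dist}(\hat\theta_m,\theta)\le\delta_a$.

Condition on the complete history before the epoch. The residuals of $\pi^\circ$ vanish within the epoch. If $\delta_a\le\sigma/4$, then (3) and (13), with $\theta_0=\theta$, bound each of the conditional sums by
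$$\Omega+\Omega Z_{\delta_a}(\theta)\big(1+m\lambda(\delta_a)\big)\le C\,4^a\,i^2\,Z_{\delta_a}(\theta).$$
By (17), this value of $a$ has probability at most $C\,16^{-a}$. The event $\delta_a>\sigma/4$ has probability $O(m^{-2})$, and on it the conditional sums are at most $2\Omega m$. Hence
$$L_i(\theta)\le C+C\,i^2\sum_{a\ge0}4^{-a}Z_{\delta_a}(\theta),\qquad\operatorname{avg}_{\Theta'}L_i\le C\,i^2 .$$

By (3), $\operatorname{Reg}_n\le C+\sum_{i\le\log_2n}L_i$, which proves (i). The series $\sum_iL_i/i^{3+\eta}$ has finite integral over $\Theta'$, so it is finite almost everywhere. At such points, $\sum_{i\le I}L_i=O(I^{3+\eta})$. The models with distinct emission laws have full measure and are covered by countably many cubes $\Theta'$. Letting $\eta$ run through a sequence tending to zero proves (ii). □

### 4.2 What an ambiguity set can add

The first consequence of Theorem 8 limits the gain from any modification of the nominal policy, whether robust, Bayesian or tuned by validation.

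**Corollary 11.** *Suppose that Assumptions 1 and 2 hold, and let $\Delta>0$ and $\alpha\in(0,1)$. For all $\hat\theta\in\Theta$ outside a set of relative measure at most $\alpha$, the following holds for every $T$. Simultaneously for all $\theta\in\Theta$ with $|\theta-\hat\theta|\le\Delta$, no policy has an expected reward under $\theta$ that exceeds that of the nominal policy by more than*
$$\frac{1000\,\Omega}{\varepsilon\alpha}\big(1+T\lambda(\Delta)\big).$$
*In particular, the nominal policy is within this amount of maximizing the worst-case expected reward over these $\theta$.*

*Proof.* Apply (13) with $\theta_0=\hat\theta$ and $e_t=0$, and apply Markov's inequality to $Z_\Delta$. □

In Corollary 11 the unknown parameter is constant over time. In a stagewise, or rectangular, robust model [7, 18], the adversary chooses a new transition row in every period after seeing the decisions. Such models are known to be conservative [11]. The next example shows that the difference can be of first order for *every* true model.

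**Proposition 12.** *For each $\Delta\in(0,1/4]$ there is a linear problem with two observed regimes, satisfying Assumptions 1 and 2 with constants independent of $\Delta$, with the following property. Let the true and the estimated transition probabilities be arbitrary numbers in $[1/4,3/4]$, and let $T\ge2$. The nominal policy has regret zero. The policy that is robust in each period over total-variation balls of radius $\Delta$ around the estimated rows has regret $(T-2)\Delta/2$.*

*Proof.* Let $K_t\in\{0,1\}$ and $\xi_t=(K_t,\upsilon_t)$, where the $\upsilon_t$ are fair signs, independent of each other and of the chain. The decision is $x_t=(y_t,z_t)$, with $x_0=0$ and
$$y_t\in[0,1],\qquad z_t=\upsilon_ty_{t-1},\qquad r_t=K_tz_{t-1}+\tfrac\Delta2\,y_t .$$
The first term of $r_t$ has mean zero under every transition matrix and every policy. Thus $y_t\equiv1$ is optimal in every model, and the value functions have oscillation at most $2$.

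Let $\hat p_k$ be the estimated probability of moving from regime $k$ to regime $1$. After period $T-1$, in regime $k$ and with decision $(y,z)$, the robust value-to-go is $\hat p_kz-\Delta|z|+\Delta/2$. Backward induction, using $\mathbb E\upsilon_t=0$, shows that after each period $t\le T-2$ it is
$$\hat p_kz-\Delta|z|-\Delta y+\Delta .$$
The robust policy therefore chooses $y_t=0$ for $t\le T-2$, and it loses $\Delta/2$ in each of these periods. □

## 5 Case study: a problem that attains the bounds

We now show that the logarithms in Theorems 8 and 10 are necessary. The data are independent real observations with a density $f_\theta$, where $\theta$ ranges over a compact interval $\Theta$ and Assumption 1 holds. Put
$$v(\theta,a)=\mathbb P_\theta(\xi>a)-\mathbb P_\theta(\xi\le a).$$
We require that the median moves with the parameter, in the sense that
$$\operatorname{Leb}\{\theta\in\Theta:|v(\theta,a)|\le\varrho\}\le C\varrho\qquad\text{for all }a\text{ and all }\varrho>0. \tag{18}$$

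One example is a Gaussian law with unknown mean. Another is a two-state HMM with emissions $N(-1,1)$ and $N(1,1)$, whose initial law and two transition rows all equal $(1-\theta,\theta)$, with $\theta\in[0.4,0.6]$. In the second example only a transition probability is unknown. There $v$ is affine in $\theta$, and its slope is bounded away from zero on the bounded set of thresholds $a$ for which $|v|\le1/2$ is possible. This gives (18).

### 5.1 The decision model

A decision is a pair $x=(a,z)$, made of a threshold $a\in[-\infty,\infty]$ and a record $z\in\{-1,1\}^{\mathbb N}$. Every decision is always available. The record determines a stake
$$S(z)=\sum_{j\ge1}j\,2^{-j}\operatorname{sign}\big(z_1+\dots+z_{4^j+1}\big),\qquad|S(z)|\le2 .$$
Given an observation $\xi$, let $o=1$ if $\xi>a$ and $o=-1$ otherwise. The *free move* keeps $a$ and writes $o$ at the front of the record. Any other move costs the fee $F=2^{19}$. Thus
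$$r(x,x',\xi)=-o\,S(z)-F\cdot\mathbf 1\big\{x'\ne\big(a,(o,z_1,z_2,\dots)\big)\big\}. \tag{19}$$

The reward is bounded. By induction, the value functions are continuous on the compact decision space, so the maxima in (2) are attained. Proposition 3 therefore applies.

The stake bets against the recent majority on every time scale. If $a$ is the median, the bet is fair. Otherwise each scale loses a little, and the next proposition shows that paying to rewrite the record cannot recover these losses.

### 5.2 A bound for all policies

Put $\phi(v)=v^2\log_2^2(2/|v|)$ and $\phi(0)=0$.

**Proposition 13.** *For every $\theta$ and every policy, possibly randomized,*
$$\operatorname{Reg}_n(\pi;\theta)\ge\frac1{96}\sum_{t=0}^{n-1}\mathbb E_\theta\,\phi\big(v(\theta,a_t)\big)-2F-2. \tag{20}$$

*Proof.* Let $\mu_j(v)$ be the expected majority of $4^j+1=2m+1$ independent signs with mean $v$. This function is odd and increasing, and
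$$\mu_j'(v)=(2m+1)\binom{2m}m4^{-m}(1-v^2)^m .$$
Since $\binom{2m}m4^{-m}\ge1/(2\sqrt m)$, we have $\mu_j'(v)\ge2^j/3$ for $|v|\le2^{-j}$. Consequently,
$$v\mu_j(v)\ge0\ \text{ always},\qquad v\mu_j(v)\ge2^jv^2/6\ \text{ if }\ 2^j|v|\le2. \tag{21}$$

Apart from fees, the conditional mean of $r_{t+1}$ is $-v(\theta,a_t)S(z^t)$, where $z^t$ is the record in $x_t$. Divide the times $0,\dots,n-1$ into *spells*. A spell starts at time $0$ and at each time when the fee is paid. Condition on the start of a spell, count time $i$ from there, and let $\tau$ be its length. The value $v=v(\theta,a)$ is constant during the spell. We claim that
$$\mathbb E\sum_{i<\tau}v\,S(z^i)\ge\frac{\phi(v)}{96}\,\mathbb E\tau-F. \tag{22}$$

This is clear for $v=0$, so assume $v\ne0$. Continue the free moves fictitiously after the spell ends. Fix $j$, put $\ell=4^j+1$, and let $X_i$ be the majority of the first $\ell$ entries of the record after $i$ free moves. For $i\ge\ell$, the variable $X_i$ has mean $\mu_j(v)$ and is independent of the event $\{\tau>i-\ell\}$. Hence
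$$\mathbb E\sum_{i=\ell}^{\tau+\ell-1}X_i=\mu_j(v)\,\mathbb E\tau .$$
This sum differs from $\sum_{i<\tau}X_i$ by at most $2\ell$.

Use this identity for the levels $j\le J$, and use $|X_i|\le1$ for the higher levels. Since $\sum_{j>J}j2^{-j}=(J+2)2^{-J}$, the left-hand side of (22) is at least
$$\Big(\sum_{j\le J}j2^{-j}v\mu_j(v)-|v|(J+2)2^{-J}\Big)\mathbb E\tau-4|v|\sum_{j\le J}j2^j. \tag{23}$$

Let $L=\log_2(2/|v|)\ge1$, and let $J$ be the largest integer with $J2^J|v|\le2^{16}$. Then $L/2\le J\le L+15$. We estimate the three terms of (23).

- By (21), the levels $j\le\lceil L/2\rceil$ contribute at least $v^2L^2/48$ to the first sum, and the other levels contribute nonnegative amounts.
- By the maximality of $J$, we have $|v|(J+2)2^{-J}\le2^{-15}(J+2)^2v^2\le2^{-15}(18L)^2v^2\le v^2L^2/96$.
- The last term is at most $8|v|J2^J\le F$.

This proves (22). Every spell except the first begins with a fee, so summing (22) over the spells gives
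$$\mathbb E_\theta\sum_{t=1}^nr_t\le F-\frac1{96}\sum_{t=0}^{n-1}\mathbb E_\theta\,\phi\big(v(\theta,a_t)\big).$$
A decision maker who knows $\theta$ can pay once to move to a median and then make only free moves. This earns at least $-F-2$ in expectation, and (20) follows. □

### 5.3 Lower bounds on the regret

The passage from an averaged bound to almost every parameter below follows an idea from universal coding [14].

**Theorem 14.** *For a family of laws as above, there are $c,C>0$ such that the following statements hold for every policy, possibly randomized, that does not depend on $\theta$.*

(i) *In problem (19), $\operatorname{avg}_\Theta\operatorname{Reg}_n\ge c\log^3n-C$ for all $n$.*

(ii) *In problem (19), if the policy is run indefinitely, then for almost every $\theta$ and every $\eta>0$ we have $\operatorname{Reg}_n\ge(\log n)^{3-\eta}$ for all sufficiently large $n$.*

(iii) *For each $n$, the bound in (i) also holds in a finite-dimensional multistage linear program. Its size depends on $n$, its feasible set is a fixed simplex, and its rewards are bounded by $F+2$.*

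*Proof.* Let $p_\theta$ be the density of $t\ge1$ observations. As in Proposition 4, $\int|\partial_\theta p_\theta|\le\beta\sqrt t$, and therefore
$$\int\sup_{\theta\in\Theta}p_\theta\le1+\operatorname{Leb}(\Theta)\,\beta\sqrt t.$$
The threshold $a_t$ is a function of these observations and of an independent seed. By Fubini's theorem and (18),
$$\operatorname{avg}_\Theta\,\mathbb P_\theta\big(|v(\theta,a_t)|\le\varrho\big)\le C_1\varrho\sqrt t. \tag{24}$$
The function $v\log_2(2/v)$ is concave, increases on $(0,1/2]$, and equals one at $v=1/2$ and $v=1$. Hence $\phi(v)\ge\phi(\varrho)$ whenever $\varrho\le1/2$ and $\varrho\le|v|\le1$.

(i) Take $\varrho=c_1/\sqrt t$, where $c_1\le1/2$ and $C_1c_1\le1/2$. By (24), the average over $\Theta$ of the $t$-th term in (20) is at least a constant times $(\log^2t)/t$. Summing over $t$ gives the claim.

(ii) Fix $\eta\in(0,1)$. For $i\ge2$, put $\varrho_i=i^{-\eta}2^{-i/2}$. Let $u_i(\theta)$ be the mean of $\mathbb P_\theta(|v(\theta,a_t)|\le\varrho_i)$ over $2^i\le t<2^{i+1}$. By (24), $\operatorname{avg}_\Theta u_i=O(i^{-\eta})$. Thus $\sum_iu_i/i^{1-\eta/2}$ is finite almost everywhere, and at such points $\sum_{i\le I}u_i=o(I)$.

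The times $2^i\le t<2^{i+1}$ contribute at least
$$(1-u_i)\,2^i\phi(\varrho_i)\ge(1-u_i)\,i^{2-2\eta}/4$$
to the sum in (20). Let $I=\lfloor\log_2n\rfloor-1$. Summing over $I/2\le i\le I$ gives at least a constant times $I^{3-2\eta}$ for all large $n$. Now let $\eta$ run through a sequence tending to zero.

(iii) Restrict the threshold to a finite set that contains, for each $\theta$, a point with $|v(\theta,a)|\le1/n$. Such a set exists by compactness. Truncate the stake at level $\lceil\log_2n\rceil+16$, and keep only the part of the record that it uses. The decision space is now finite.

For $|v|\ge1/n$, the proof of (22) is unchanged. For $|v|<1/n$, a spell has expected gain at most $2\le F$. The informed decision maker loses at most a further $2$. Thus (20) holds with $\phi(v)\mathbf 1\{|v|\ge1/n\}$ in place of $\phi(v)$ and with $2F+4$ in place of $2F+2$. The proof of (i) applies, because $c_1/\sqrt t\ge1/n$ for $t\le n$ once $n$ is large.

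Now let the decision be a probability vector $y$ on this finite set, starting at a vertex. Let $A_\xi$ be the matrix that applies the free move to every coordinate, and define the reward
$$-\sum_{x=(a,z)}y(x)\,o(a,\xi)\,S(z)-\frac F2\,\|y'-A_\xi y\|_1 .$$
This is a multistage linear program with proportional transaction costs. Its optimal value is at least that of the finite problem.

Conversely, take any policy for the linear program. In each period, use fresh randomness to couple $A_{\xi_t}y_{t-1}$ and $y_t$ maximally. This defines a randomized policy for the finite problem whose decision has conditional law $y_t$ given the observations. It pays the fee with conditional probability $\|y_t-A_{\xi_t}y_{t-1}\|_1/2$, so it has the same expected reward. The lower bound therefore transfers. □

Theorem 14 applies to Gaussian observations with any fixed variance. Hence the exponent $3$ in both parts of Theorem 10 cannot be lowered, even with one hidden state. Likewise, $\lambda(\delta)$ in Theorem 8 cannot be replaced by a function that is $o(\delta^2\log^2(1/\delta))$ while the average of $Z_\delta$ stays bounded. Otherwise the proof of Theorem 10 would give averaged regret $o(\log^3n)$ in problem (19).

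## 6 Conclusions

For smooth hidden Markov models with positive transition probabilities and value functions of bounded oscillation, the long-run cost of a parameter error $\delta$ is $O(\delta^2\log^2(1/\delta))$ on average over the parameter, and this order is attained. The bound needs no regularity of the optimal policy. It extends to arbitrary policies through residuals computed in the fitted model, and it yields polylogarithmic regret for almost every Gaussian HMM when all decisions remain available.

These results help to locate the benefit of ambiguity sets. In a correctly specified model with accurate estimates, estimation error in the objective leaves little for robustification to recover at most parameters, and a stagewise ambiguity set can cost more than the error it guards against.

The results do not cover misspecified models, hard risk constraints that depend on the unknown parameter, or the multiplicative objective of expected terminal wealth. All three occur in [18], so our bounds do not contradict the gains reported there. The bounds are also statistical: their constants are large, and they say nothing about the effort of solving (2). A natural next question is whether the squared logarithm persists in convex problems of fixed dimension.

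## References

1. Alexandrov, A.D.: Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it. Leningrad State University Annals, Mathematics Series **6**, 3–35 (1939)
2. Birkhoff, G.: Extensions of Jentzsch's theorem. Transactions of the American Mathematical Society **85**, 219–227 (1957)
3. Dowson, O., Morton, D.P., Pagnoncelli, B.K.: Partially observable multistage stochastic programming. Operations Research Letters **48**(4), 505–512 (2020)
4. Drusvyatskiy, D., Lewis, A.S.: Generic nondegeneracy in convex optimization. Proceedings of the American Mathematical Society **139**(7), 2519–2527 (2011)
5. Duan, Y., Wainwright, M.J.: Taming "data-hungry" reinforcement learning? Stability in continuous state-action spaces. arXiv:2401.05233 (2024)
6. Hu, Y., Kallus, N., Uehara, M.: Fast rates for the regret of offline reinforcement learning. In: Conference on Learning Theory (2021)
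7. Iyengar, G.N.: Robust dynamic programming. Mathematics of Operations Research **30**(2), 257–280 (2005)
8. Kearns, M., Singh, S.: Near-optimal reinforcement learning in polynomial time. Machine Learning **49**, 209–232 (2002)
9. Lam, H.: On the impossibility of statistically improving empirical optimization: A second-order stochastic dominance perspective. arXiv:2105.13419 (2021)
10. Mania, H., Tu, S., Recht, B.: Certainty equivalence is efficient for linear quadratic control. In: Advances in Neural Information Processing Systems 32 (2019)
11. Mannor, S., Mebel, O., Xu, H.: Lightning does not strike twice: Robust MDPs with coupled uncertainty. In: International Conference on Machine Learning (2012)
12. Park, H., Hanasusanto, G.A.: Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty. arXiv:2412.19299 (2024)
13. Platzman, L.K.: Optimal infinite-horizon undiscounted control of finite probabilistic systems. SIAM Journal on Control and Optimization **18**(4), 362–380 (1980)
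14. Rissanen, J.: Universal coding, information, prediction, and estimation. IEEE Transactions on Information Theory **30**(4), 629–636 (1984)
15. Rockafellar, R.T., Uryasev, S.: Optimization of conditional value-at-risk. Journal of Risk **2**, 21–42 (2000)
16. Sattar, Y., Du, Z., Tarzanagh, D.A., Balzano, L., Ozay, N., Oymak, S.: Identification and adaptive control of Markov jump systems: Sample complexity and regret bounds. arXiv:2111.07018 (2021)
17. Shapiro, A., Homem-de-Mello, T.: On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs. SIAM Journal on Optimization **11**(1), 70–86 (2000)
18. Silva, T., Valladão, D., Homem-de-Mello, T.: A data-driven approach for a class of stochastic dynamic optimization problems. Computational Optimization and Applications **80**, 687–729 (2021)
19. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. Journal of the ACM **51**(3), 385–463 (2004)
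20. Wang, S., Blanchet, J., Glynn, P.: Fast convergence of policy regret in learning stochastic optimal control. arXiv:2605.26361 (2026)
21. Yakowitz, S.J., Spragins, J.D.: On the identifiability of finite mixtures. Annals of Mathematical Statistics **39**(1), 209–214 (1968)
22. Zhou, X., Xiong, Y., Chen, N., Gao, X.: Regime switching bandits. arXiv:2001.09390 (2020)
23. Zurek, M., Chen, Y.: Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566 (2026)

## A Bounded oscillation for exogenous models

*Proof of Proposition 3.* Fix $\theta$, and let $\mathcal B$ be the set of laws on $\mathcal K$ whose entries are all at least $\varepsilon$. Hilbert's projective metric is
$$d_H(b,b')=\log\max_{k,l}\frac{b_kb_l'}{b_k'b_l}.$$
On $\mathcal B$ it is at most $2\log(1/\varepsilon)$, and $\|b-b'\|_1\le2d_H(b,b')$.

Birkhoff's theorem [2] states that a positive matrix whose image has projective diameter $\kappa$ contracts $d_H$ by the factor $\tanh(\kappa/4)$. For $P_\theta$ this factor is at most $(1-\varepsilon)/(1+\varepsilon)$. Multiplication by likelihoods does not increase $d_H$. Hence each step of the filter contracts $d_H$ by the factor $1-\varepsilon$.

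Fix $N$, and let $\omega<\infty$ be the largest oscillation of $V_n$ on $\mathcal X\times\mathcal B$ for $n\le N$. The maximum in (2) lies within $Rw(\xi)+\omega/2$ of a constant. Replacing $b$ by $b'$ in the density therefore changes the integral by at most $(4R+\omega)d_H(b,b')$. Iterating (2) and using the contraction gives
$$|V_n(x,b)-V_n(x,b')|\le(4R+\omega)\,d_H(b,b')/\varepsilon\qquad(b,b'\in\mathcal B,\ n\le N). \tag{25}$$

Choose $m=O(\varepsilon^{-1}\log(1/\varepsilon))$ with $(1-\varepsilon)^m\le\varepsilon^2/(4\log(1/\varepsilon))$, and fix a decision $x^\circ$. For $m<n\le N$,
$$\big|V_n(x,b)-\mathbb E_bV_{n-m}(x^\circ,b_{m+1})\big|\le2Rm+D .$$
Here $\mathbb E_b$ refers to the first $m$ observations when $K_1$ has law $b$. By exogeneity, their law does not depend on the policy.

Replace $b_{m+1}$ by the filter started from $b'$ and fed the same observations. By (25), this changes the expectation by at most $(4R+\omega)\varepsilon/2$. The total variation distance between $b$ and $b'$ is at most $1-\varepsilon$, so replacing $\mathbb E_b$ by $\mathbb E_{b'}$ changes it by at most a further $(1-\varepsilon)\omega$. For $n\le m$, the oscillation is at most $4Rm$. Altogether,
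$$\omega\le4Rm+2D+2R\varepsilon+(1-\varepsilon/2)\,\omega .$$
Thus $\omega\le(8Rm+4D)/\varepsilon+4R$, independently of $N$.

For arbitrary $b$, the value $V_n(x,b)$ lies within $2R$ of the interval spanned by $V_{n-1}$ on $\mathcal X\times\mathcal B$. This adds at most $4R$ to the oscillation. Finally, if the feasible set does not depend on $x$, changing $x$ changes the maximum in (2) by at most $2Rw(\xi)$, which gives $D=4R$. □

## B An estimator for Gaussian hidden Markov models

*Proof of Proposition 9.* Let $\nu$ be the stationary law of $P_\theta$, and put $c_{kl}=\nu_kP_\theta(k,l)$. For the emission law $N(\mu_k,\Sigma_k)$, put $Q_k(s)=\mathrm i\,\mu_k\cdot s-s^\top\Sigma_ks/2$. Two consecutive stationary observations have the characteristic function
$$\Gamma_\theta(s,s')=\sum_{k,l}c_{kl}\exp\big(Q_k(s)+Q_l(s')\big).$$
We regard it as an element of $L^2$ of the standard Gaussian measure on $\mathbb R^{2d}$. The map $\theta\mapsto\Gamma_\theta$ is continuously differentiable.

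Let $\hat\Gamma_n$ be the empirical characteristic function of the pairs $(\xi_t,\xi_{t+1})$, $t<n$. Define $\hat\theta_n$ as the first point of a fixed dense sequence in $\mathcal G$ that minimizes $\|\Gamma_\theta-\hat\Gamma_n\|$ to within $1/n$.

*Concentration.* For fixed $(s,s')$, the function $\hat\Gamma_n(s,s')$ is an average of bounded terms, and the hidden chain forgets its state at rate $1-\varepsilon$. Its bias and the increments of its Doob martingale are therefore $O(1/(n\varepsilon))$. Azuma's inequality, followed by Jensen's inequality in $(s,s')$, gives $\mathbb E_\theta\|\hat\Gamma_n-\Gamma_\theta\|^4=O(n^{-2})$. Since $\|\Gamma_{\hat\theta_n}-\Gamma_\theta\|\le2\|\hat\Gamma_n-\Gamma_\theta\|+1/n$, we obtain
$$\mathbb E_\theta\|\Gamma_{\hat\theta_n}-\Gamma_\theta\|^4=O(n^{-2}),$$
locally uniformly in $\theta$. By Markov's inequality, it remains to find $c>0$ such that
$$\|\Gamma_{\theta'}-\Gamma_\theta\|\ge c\min\{1,\operatorname{dist}(\theta',\theta)\}\qquad\text{for all }\theta\text{ near }\theta^*\text{ and all }\theta'\in\mathcal G. \tag{26}$$

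We use the fact behind the identifiability of Gaussian mixtures (compare [21]): exponentials of distinct polynomials with zero constant term are linearly independent over the polynomials. To see this, restrict to a generic line, divide by one exponential, differentiate until its coefficient disappears, and use induction on the number of terms.

*The derivative at $\theta^*$ is injective.* A directional derivative of $\Gamma$ has the form
$$\sum_{k,l}\big[\dot c_{kl}+c_{kl}\big(\dot Q_k(s)+\dot Q_l(s')\big)\big]\exp\big(Q_k(s)+Q_l(s')\big).$$
If it vanishes, then every bracket vanishes. Setting $s=s'=0$ gives $\dot c=0$, and then $\dot Q_k=0$ for all $k$. Since $P_\theta(k,l)=c_{kl}/\sum_{l'}c_{kl'}$, the direction is zero. Hence $\|\Gamma_{\theta'}-\Gamma_\theta\|\ge c|\theta'-\theta|$ when both points are near $\theta^*$.

*Distant parameters.* If (26) failed, there would be $\theta_i\to\theta^*$ and $\theta_i'$ that violate it with $c=1/i$. Then $\Gamma_{\theta_i'}\to\Gamma_{\theta^*}$ in $L^2$, and almost everywhere along a subsequence. By the continuity theorem for characteristic functions, the corresponding laws converge weakly.

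Pass to a subsequence along which the weights $c_{kl}$ of $\theta_i'$ converge. Every emission law with positive limiting weight is tight, so along a further subsequence it converges to a possibly degenerate Gaussian law. The limiting mixture equals the true one, which has $|\mathcal K|$ distinct components. By linear independence, all limiting weights are positive and, after relabeling, the limiting emissions and weights are those of $\theta^*$. Thus $\theta_i'\to\theta^*$ after relabeling, which contradicts the local inequality above. □
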